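\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}

\title[A Short Proof of a Theorem of Block and Reyes Rivas]{A Short Proof of the Theorem of Block and Reyes Rivas on Nash Equilibria in Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Block and Reyes Rivas showed that a deterministic mean field game with pairwise interactions has a unique Nash equilibrium when the Lagrangian is jointly convex, strongly convex in the velocity, and the horizon satisfies an explicit bound. We prove this in about a page, under weaker forms of their assumptions, by showing that the best reply is a contraction on the space of controls. For $C^2$ data we also recover their Hamilton--Jacobi system.
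\end{abstract}

\maketitle
\tableofcontents

\section*{Acknowledgments}

The theorem is due to Block and Reyes Rivas \cite{BR}, and the tools used here are known. Contraction arguments for mean field games go back to Huang, Malham\'e and Caines \cite{HMC}. Strong convexity is used to contract the best reply by Blanchet and Carlier \cite[Section 5]{BC} and by Parise and Ozdaglar \cite{PO} in static games; see Neuman and Tuschmann \cite{NT} for a stochastic version. The closest estimate to our Claim \ref{stability} is Meynard's \cite[Lemma 2.7]{Me2}, proved in the study of fictitious play for convex costs whose gradients grow linearly. Section \ref{hj} uses the classical method of characteristics.

\section{Introduction}

Equilibria of convex mean field games are usually found by first solving a differential equation. Gangbo and M\'esz\'aros \cite{GM} and M\'esz\'aros and Mou \cite{MM} use Hamilton--Jacobi equations, and Meynard \cite[Theorem 2.7]{Me1} uses a forward--backward system. Their well-posedness theorems assume displacement convex or monotone data and a Lipschitz bound on the spatial gradient of the Lagrangian. Block and Reyes Rivas \cite{BR} allow nonconvex interactions on a short horizon. They minimize a collective action and then an individual one, derive an Euler--Lagrange equation for each, show that both value functions are differentiable and solve Hamilton--Jacobi equations, and finish with a verification theorem.

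\smallskip

The point of this note is that all of these steps can be omitted. The bound on the horizon in \cite{BR} already makes the best reply a contraction, provided that we measure distances between velocities in $L^2(0,T)$. When two best replies are compared, the Lagrangian cancels, so it never has to be differentiated. Existence and uniqueness then come together from Banach's fixed point theorem, with no differential equation, value function or compactness argument. This is Theorem \ref{main}. It holds under assumptions \eqref{A1}--\eqref{A3} below, which follow from those of \cite{BR}.

\smallskip

The proof is complete at the end of Section \ref{nash}. Since \cite{BR} also describes the equilibrium by a Hamilton--Jacobi system, we recover that description for $C^2$ data in Section \ref{hj}. The bound on the Hessian of its solution needs an upper bound on second derivatives of the Lagrangian. Such a bound is used in \cite{BR} without being listed among the assumptions, and we show by example that it cannot be dropped.

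\section{Initial Assumptions}

Fix $T>0$ and a continuous Lagrangian $L:\R^{2d}\to\R$. We assume that, for some $c_0,c_1,\lambda_0>0$,
\begin{equation}\label{A1}
L(q,v)\ge c_0|v|^2,\qquad |L(q,v)-L(q',v)|\le c_1|q-q'|,\qquad L-\tfrac{\lambda_0}{2}|v|^2\text{ is convex on }\R^{2d}.
\end{equation}
For the interactions, we assume that
\begin{equation}\label{A2}
\Phi,\Psi\in C^2(\R^d)\text{ are bounded below and have bounded first and second derivatives.}
\end{equation}
Finally, with matrices measured in the operator norm, we assume that
\begin{equation}\label{A3}
\kappa\coloneqq\frac{T^2}{2}\|\nabla^2\Phi\|_\infty+T\|\nabla^2\Psi\|_\infty<\frac{\lambda_0}{2}.
\end{equation}

The convexity in \eqref{A1} is the hypothesis of \cite{BR} that the second derivative of $L$ along a segment from $(q_0,v_0)$ to $(q_1,v_1)$ is at least $\lambda_0|v_1-v_0|^2$, which is used there for all segments. Condition \eqref{A3} is weaker than their condition
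\[
T^2\left(c_\Phi^-+2\|\nabla^2\Phi\|_\infty\right)+T\left(c_\Psi^-+2\|\nabla^2\Psi\|_\infty\right)<\frac{\lambda_0}{2},
\]
in which $c_\Phi^-,c_\Psi^-\ge0$. We do not need $\Phi$ and $\Psi$ to be even.

Players have labels $\omega\in\Omega=(0,1)$, and their final positions are prescribed by an integrable function $X_*:\Omega\to\R^d$. A \emph{control} is an element $a$ of $L^1(0,T;\R^d)$. A \emph{collective control} is an integrable map $\alpha:\Omega\to L^1(0,T;\R^d)$. The corresponding trajectories are
\[
x^{q,a}(t)=q-\int_t^Ta(s)\,ds,\qquad X^\alpha(t,\omega)=x^{X_*(\omega),\alpha(\omega)}(t).
\]
For a continuous path $z:[0,T]\to\R^d$, put
\[
W(z)=\int_0^T\Phi(z(t))\,dt+\Psi(z(0)).
\]
A player who ends at $q$ and uses $a$, while the population uses $\alpha$, pays
\begin{equation}\label{cost}
J[q,a,\alpha]=\int_0^TL(x^{q,a}(t),a(t))\,dt+\int_\Omega W\bigl(x^{q,a}-X^\alpha(\cdot,\omega)\bigr)\,d\omega.
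\end{equation}
The second term is finite because $W$ is Lipschitz for the uniform norm. The first may be $+\infty$. We call $\alpha$ a \emph{Nash equilibrium} if
\[
J[X_*(\omega),\alpha(\omega),\alpha]\le J[X_*(\omega),a,\alpha]\qquad\text{for every }\omega\in\Omega\text{ and every control }a.
\]

Two conventions of \cite{BR} deserve comment. First, all players with the same final position deviate together there, and $X_*$ is assumed non-atomic. Those players form a null set, so their cost is \eqref{cost}. Second, the first formula for $J$ in \cite[Section 3]{BR} has the player's final position inside $\Psi$, whereas the proofs use the initial position, as we do. Read literally, that term does not depend on the player's control, and the resulting game is the case $\Psi=0$ of ours.

\section{A Unique Nash Equilibrium}\label{nash}

\begin{theorem}\label{main}
Assume \eqref{A1}--\eqref{A3}. For every integrable $X_*$ the game has exactly one Nash equilibrium, and this equilibrium is square integrable on $(0,T)\times\Omega$.
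\end{theorem}

\begin{proof}
Let $E=L^2(0,T;\R^d)$, with norm $\|\cdot\|$. The zero control has finite cost, and controls outside $E$ have infinite cost, so each player minimizes over $E$. Set
\[
\mu=\lambda_0-\kappa>\kappa,\qquad K=T\bigl(c_1+\|\nabla\Phi\|_\infty\bigr)+\|\nabla\Psi\|_\infty.
\]
The Cauchy--Schwarz inequality gives $|x^{0,h}(t)|\le\sqrt{T-t}\,\|h\|$ for $h\in E$. Hence, for every continuous path $z$ and all $h,k\in E$, the function $w(\sigma,\tau)=W(z+\sigma x^{0,h}+\tau x^{0,k})$ satisfies
\begin{equation}\label{mixed}
|\partial_\sigma\partial_\tau w|\le\left(\|\nabla^2\Phi\|_\infty\int_0^T(T-t)\,dt+T\|\nabla^2\Psi\|_\infty\right)\|h\|\,\|k\|=\kappa\|h\|\,\|k\|.
\end{equation}

\begin{claim}\label{reply}
For each $q\in\R^d$ and each collective control $\alpha$, the cost $J[q,\cdot,\alpha]$ has a unique minimizer $b=b(q,\alpha)$, and
\begin{equation}\label{growth}
J[q,a,\alpha]\ge J[q,b,\alpha]+\frac{\mu}{2}\|a-b\|^2\qquad\forall a\in E.
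\end{equation}
\end{claim}

\begin{proof}[Proof of Claim \ref{reply}]
Write $f=J[q,\cdot,\alpha]$. Its infimum $m$ is finite, since $L,\Phi,\Psi$ are bounded below. The map $a\mapsto x^{q,a}$ is affine. So the first term of \eqref{cost} stays convex after subtracting $\frac{\lambda_0}{2}\|a\|^2$, by \eqref{A1}, and the second becomes convex after adding $\frac{\kappa}{2}\|a\|^2$, by \eqref{mixed} with $h=k$. Therefore, for $a,a'\in E$ and $0<\varepsilon<1$,
\begin{equation}\label{convex}
m\le f(\varepsilon a+(1-\varepsilon)a')\le\varepsilon f(a)+(1-\varepsilon)f(a')-\frac{\mu}{2}\varepsilon(1-\varepsilon)\|a-a'\|^2.
\end{equation}
Taking $\varepsilon=\frac12$ shows that a minimizing sequence is Cauchy in $E$. Let $b$ be its limit. The trajectories converge uniformly and a subsequence of the controls converges almost everywhere, so Fatou's lemma gives $f(b)=m$. Now take $a'=b$ in \eqref{convex}, subtract $m$, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives \eqref{growth}, and with it uniqueness.
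\end{proof}

\begin{claim}\label{stability}
For all $q,q'\in\R^d$ and every collective control $\alpha$,
\begin{equation}\label{inq}
\|b(q,\alpha)-b(q',\alpha)\|^2\le\frac{2K}{\mu}|q-q'|.
\end{equation}
For all $q\in\R^d$ and $\alpha,\alpha'\in L^1(\Omega;E)$,
\begin{equation}\label{inalpha}
\|b(q,\alpha)-b(q,\alpha')\|\le\frac{\kappa}{\mu}\int_\Omega\|\alpha(\omega)-\alpha'(\omega)\|\,d\omega.
\end{equation}
\end{claim}

\begin{proof}[Proof of Claim \ref{stability}]
Let $b=b(q,\alpha)$ and $b'=b(q',\alpha')$. By \eqref{A1}, whether a control has finite cost does not depend on $q$ or $\alpha$. We may thus add two instances of \eqref{growth} to get
\[
\mu\|b-b'\|^2\le\bigl(J[q,b',\alpha]-J[q',b',\alpha']\bigr)+\bigl(J[q',b,\alpha']-J[q,b,\alpha]\bigr).
\]
If $\alpha=\alpha'$, each bracket compares a trajectory with its translate and is at most $K|q-q'|$. This proves \eqref{inq}.

If $q=q'$, the terms containing $L$ cancel. What remains is the integral over $\omega$ of
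\[
w(1,0)-w(1,1)+w(0,1)-w(0,0)=-\int_0^1\!\!\int_0^1\partial_\sigma\partial_\tau w\,d\sigma d\tau,
\]
where $w$ is formed with $z=x^{q,b}-X^\alpha(\cdot,\omega)$, $h=b'-b$ and $k=\alpha(\omega)-\alpha'(\omega)$. By \eqref{mixed}, this is at most $\kappa\|b-b'\|\,\|\alpha(\omega)-\alpha'(\omega)\|$, which proves \eqref{inalpha}.
\end{proof}

For a collective control $\alpha$, define $(B\alpha)(\omega)=b(X_*(\omega),\alpha)$ at every $\omega$. Changing $\alpha$ on a null set does not change $B\alpha$, and $\alpha$ is a Nash equilibrium exactly when $B\alpha=\alpha$ everywhere. By \eqref{inq}, the map $B\alpha:\Omega\to E$ is measurable, and $\|B\alpha\|^2\le C(1+|X_*|)$ for some $C=C(\alpha)$. Thus $B\alpha\in L^2(\Omega;E)\subset L^1(\Omega;E)$.

By \eqref{inalpha}, $B$ is a contraction of the Banach space $L^1(\Omega;E)$, with ratio $\kappa/\mu<1$. Let $\bar\alpha$ be its unique fixed point. The everywhere defined representative $B\bar\alpha$ is a Nash equilibrium. Any equilibrium $\alpha=B\alpha$ lies in $L^1(\Omega;E)$, so it equals $\bar\alpha$ almost everywhere, and then $\alpha=B\alpha=B\bar\alpha$ everywhere.
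\end{proof}

\section{The Optimal Individual Cost and its Hamilton--Jacobi Equation}\label{hj}

Let $H(q,\cdot)$ be the Legendre transform of $L(q,\cdot)$. In this section we assume that $L,H\in C^2(\R^{2d})$; in \cite{BR} both are $C^3$. We use the standard facts that $L(q,v)+H(q,p)\ge\langle p,v\rangle$, that
\[
L(q,v)+H(q,p)=\langle p,v\rangle\iff p=\nabla_vL(q,v)\iff v=\nabla_pH(q,p),
\]
and that $\nabla_qH(q,p)=-\nabla_qL(q,v)$ when these equalities hold. We also use Hadamard's theorem \cite{Go}: a proper $C^1$ map $\R^d\to\R^d$ whose differential is everywhere invertible is a diffeomorphism onto $\R^d$.

Let $\alpha$ be the equilibrium, let $X=X^\alpha$, and set
\[
F(t,q)=\int_\Omega\Phi(q-X(t,\omega))\,d\omega,\qquad G(q)=\int_\Omega\Psi(q-X(0,\omega))\,d\omega.
\]
By dominated convergence, $F$, $G$ and their first two derivatives in $q$ are continuous. These derivatives obey the same bounds as those of $\Phi$ and $\Psi$.

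\subsection{Existence and Differentiability of \texorpdfstring{$u$}{u}}

\begin{theorem}\label{system}
Assume \eqref{A1}--\eqref{A3} and $L,H\in C^2$. There is a function $u$, with $u$ and $\nabla_qu$ of class $C^1$ on $[0,T]\times\R^d$, such that
\begin{equation}\label{mfg}
\begin{dcases}
\partial_tu(t,q)+H(q,\nabla_qu(t,q))=F(t,q),& u(0,\cdot)=G,\\
\dot X(t,\omega)=\nabla_pH\bigl(X(t,\omega),\nabla_qu(t,X(t,\omega))\bigr),& X(T,\cdot)=X_*.
\end{dcases}
\end{equation}
Moreover, $X(t,\omega)$ is a $C^1$ function of $(t,X_*(\omega))$, so $X$ is $C^1$ whenever $X_*$ is. The Hessian $\nabla_{qq}u$ is bounded below, and it is bounded if $\nabla_{qq}L$ is bounded.
\end{theorem}

\begin{proof}
For $y\in\R^d$, let $(x,p)(t,y)$ solve the initial value problem
\[
\dot x=\nabla_pH(x,p),\qquad\dot p=-\nabla_qH(x,p)+\nabla_qF(t,x),\qquad(x,p)(0)=(y,\nabla G(y)).
\]
The two differential equations can be rewritten as
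\begin{equation}\label{char}
p=\nabla_vL(x,\dot x),\qquad\dot p=\nabla_qL(x,\dot x)+\nabla_qF(t,x).
\end{equation}

\begin{claim}\label{flow}
The solution exists on $[0,T]$, and $(t,y)\mapsto(t,x(t,y))$ is a $C^1$ diffeomorphism of $[0,T]\times\R^d$.
\end{claim}

\begin{proof}[Proof of Claim \ref{flow}]
By \eqref{char}, $|p|\le K$. Convexity in the velocity gives
\[
c_0|\dot x|^2\le L(x,\dot x)\le L(x,0)+\langle p,\dot x\rangle\le L(0,0)+c_1|x|+K|\dot x|,
\]
so $|\dot x|\le C(1+|x|)$ with $C$ independent of $y$. By Gronwall's inequality the solution exists on $[0,T]$ and satisfies $1+|y|\le e^{CT}(1+|x(t,y)|)$. In particular $x(t,\cdot)$ is proper. The solution is $C^1$ in $(t,y)$, by differentiable dependence on initial data.

Let $(\xi,\eta)$ be the derivative of $(x,p)$ with respect to $y$ in a direction $e$. Differentiate \eqref{char} in this direction, and integrate $\frac{d}{ds}\langle\eta,\xi\rangle=\langle\dot\eta,\xi\rangle+\langle\eta,\dot\xi\rangle$. This gives
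\[
\langle\eta(t),\xi(t)\rangle=\langle\nabla^2G(y)\xi(0),\xi(0)\rangle+\int_0^t\Bigl(\bigl\langle\nabla^2L(x,\dot x)(\xi,\dot\xi),(\xi,\dot\xi)\bigr\rangle+\langle\nabla_{qq}F(s,x)\xi,\xi\rangle\Bigr)ds.
\]
Put $N=\int_0^t|\dot\xi|^2ds$. The term containing $L$ contributes at least $\lambda_0N$. In the other two terms we use $|\xi(s)|^2\le2|\xi(t)|^2+2(t-s)N$. With $M=2T\|\nabla^2\Phi\|_\infty+2\|\nabla^2\Psi\|_\infty$, we obtain
\begin{equation}\label{jacobi}
\langle\eta(t),\xi(t)\rangle\ge(\lambda_0-2\kappa)N-M|\xi(t)|^2.
\end{equation}
If $\xi(t)=0$, then $N=0$ by \eqref{A3}, so $e=\xi(0)=0$. Thus $\nabla_yx(t,y)$ is invertible. Hadamard's theorem makes each $x(t,\cdot)$ a bijection, and the inverse function theorem shows that the inverse is $C^1$ jointly in time and position.
\end{proof}

For an absolutely continuous path $r$, write
\[
I_t(r)=G(r(0))+\int_0^t\bigl(L(r,\dot r)+F(s,r)\bigr)\,ds,
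\]
so that $I_T(x^{q,a})=J[q,a,\alpha]$. By Claim \ref{flow}, the formula $u(t,x(t,y))=I_t(x(\cdot,y))$ defines a $C^1$ function with $u(0,\cdot)=G$. Differentiating it in $y$ and using \eqref{char}, we find
\[
\langle\nabla_qu(t,x),\xi(t)\rangle=\langle p(0),\xi(0)\rangle+\int_0^t\bigl(\langle\dot p,\xi\rangle+\langle p,\dot\xi\rangle\bigr)\,ds=\langle p(t),\xi(t)\rangle.
\]
Since $\xi(t)$ ranges over $\R^d$, we have $\nabla_qu(t,x)=p$, and so $\nabla_qu$ is $C^1$. Differentiating in $t$ instead gives $\partial_tu+\langle p,\dot x\rangle=L(x,\dot x)+F(t,x)$, which is the first equation of \eqref{mfg}.

That equation and the chain rule give, for every absolutely continuous $r$,
\begin{equation}\label{verify}
I_t(r)-u(t,r(t))=\int_0^t\Bigl(L(r,\dot r)+H(r,\nabla_qu(s,r))-\langle\nabla_qu(s,r),\dot r\rangle\Bigr)ds\ge0.
\end{equation}
Equality holds for $r=x(\cdot,y)$, so this path is optimal among those with its endpoint. Best replies are unique by Claim \ref{reply}. Hence $X(\cdot,\omega)=x(\cdot,y)$ for the $y$ with $x(T,y)=X_*(\omega)$. This proves the second line of \eqref{mfg} and the regularity of $X$.

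Finally, $\eta(t)=\nabla_{qq}u(t,x)\xi(t)$, so \eqref{jacobi} bounds the eigenvalues of $\nabla_{qq}u$ below by $-M$. For the upper bound, take $r=x(\cdot,y)+h$ in \eqref{verify}, with $h\in\R^d$ constant. The left side is minimal at $h=0$, so its Hessian in $h$ is nonnegative there:
\[
\nabla_{qq}u(t,x(t,y))\le\nabla^2G(y)+\int_0^t\bigl(\nabla_{qq}L(x,\dot x)+\nabla_{qq}F(s,x)\bigr)\,ds.
\]
The right side is bounded uniformly in $(t,y)$ if $\nabla_{qq}L$ is bounded.
\end{proof}

Conversely, let $(u,X)$ be any $C^1$ solution of \eqref{mfg} with $\dot X$ integrable, where $F$ and $G$ are formed from this $X$. Then \eqref{verify} holds, with equality along each $X(\cdot,\omega)$. So $\dot X$ is the unique equilibrium of Theorem \ref{main}. This recovers the verification statement \cite[Theorem 1]{BR}.

\subsection{The Hypothesis on \texorpdfstring{$\nabla_{qq}L$}{the Hessian of L}}

The proof of \cite[Theorem 6]{BR} bounds $\nabla_{qq}u$ by using an upper bound on the whole Hessian $\nabla^2L$. Theorem \ref{system} uses only the block $\nabla_{qq}L$. To see that some such hypothesis is needed, take $d=2$, $\Phi=\Psi=0$ and
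\[
L(q,v)=\tfrac12|v|^2+V(q),\qquad V(q)=\sqrt{g(q_1)^2+q_2^2},\qquad g(s)=\log(1+e^s).
\]
The function $V$ is smooth, positive and convex, and $|\nabla V|\le1$. All the assumptions of \cite[Section 2]{BR} therefore hold, for every $T$.

The characteristic starting at $(y_1,0)$ solves $\ddot x=\nabla V(x)$ with $\dot x(0)=0$. It stays on the first axis, and $x_1\le y_1+T^2/2$. Its variation in the second direction is $\xi=(0,\zeta)$, where $\ddot\zeta=\zeta/g(x_1)$, $\zeta(0)=1$ and $\dot\zeta(0)=0$. Hence $\rho(t)=\partial_{q_2}^2u(t,x(t))=\dot\zeta/\zeta$ satisfies
\[
\dot\rho=\frac{1}{g(x_1)}-\rho^2\ge R^2-\rho^2,\qquad\rho(0)=0,\qquad\text{where }R=g(y_1+T^2/2)^{-1/2}.
\]
By comparison, $\rho(t)\ge R\tanh(Rt)$. Letting $y_1\to-\infty$ shows that $\nabla_{qq}u(t,\cdot)$ is unbounded for every $t>0$.

No other $C^1$ solution $\tilde u$ has bounded Hessian in $q$. If one did, we could solve $\dot r=\nabla_q\tilde u(s,r)$ backward from any $(t,q)$, and \eqref{verify} would give $\tilde u(t,q)=\min\{I_t(r):r(t)=q\}=u(t,q)$.

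\section{Conclusion}

Under \eqref{A1}--\eqref{A3}, the interactions lower the convexity constant of a player's cost from $\lambda_0$ to no less than $\lambda_0-\kappa$, and the best reply contracts by the factor $\kappa/(\lambda_0-\kappa)<1$. This alone gives the unique Nash equilibrium of \cite{BR}. When $L$ and $H$ are $C^2$, the system \eqref{mfg} follows from the equilibrium by solving an initial value problem.

\end{document}
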